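\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}
\newcommand{\len}{\ell}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}
\title{Lossless Summarization by Pruning:\\ A Trichotomy for Markov Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks when a text can be shortened by deleting letters without losing any information. We characterize the best rate of such a summarizer by a convex program. For Markov sources of any finite order, we prove that the expected number of letters that can be removed from a text of length $l$ is $\Theta(1)$, $\Theta(\sqrt{l\log l})$ or $\Theta(l)$. The last case occurs exactly when some deletion makes some text less probable. Finally, we compute the limiting rate of every binary symmetric Markov source. It is below one if and only if the flip probability exceeds $1/\varphi$, where $\varphi$ is the golden ratio, and at this threshold $(1+o(1))\sqrt{l\ln l/(5\varphi)}$ letters can be removed.
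\end{abstract}

\section{Introduction}

Arda and Yener \cite{ay} introduced the summarizer rate-distortion function $R_S(D)$ to study how short a summary can be at a given distortion. They exhibit two summarizers with zero distortion. On real data, it is the one that returns the text unchanged, at rate $1$. In their four-text example, it has rate $9/16$ and happens to do nothing but delete letters. This suggests a question: which sources can be summarized \emph{losslessly} by deletion alone, and at what rate? Redundancy is necessary, but it need not be sufficient, because the reader is not told where the deletions occurred.

Omitting predictable letters is an old idea. The reduced text of reference \cite{shannon} does so losslessly, but it leaves a dash in each vacated position. Prompt compressors such as \cite{lingua} drop predictable tokens altogether, and reference \cite{zou} tests empirically how well a language model restores text after such deletions. The closest theoretical work is reference \cite{nagle}, which computes the optimal trade-off for pruning by linear programming and evaluates it on binary Markov prompts. There, as in \cite{ay}, the reader or the distortion function is fixed in advance. We are not aware of an earlier result on what the best reader can recover exactly.

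In this work, we answer the question for Markov sources. First, we show that the best lossless rate is the value of a convex program. Then we prove that one likelihood ratio decides whether the number of removable letters is bounded, of order $\sqrt{l\log l}$, or linear in the text length $l$. It is bounded for every nonconstant memoryless source, however redundant. For a first-order chain, it is linear exactly when the transition surprisals violate the triangle inequality. Finally, we solve the binary symmetric source, whose rate passes through three phases: equal to the entropy rate, strictly between the entropy rate and $1$, and equal to $1$. The constructions use three classical ideas, namely bipartite matching \cite{schrijver}, matchings between layers of the Boolean lattice \cite{sperner,gk}, and Rost's embedding of a distribution by a stopping rule \cite{rost}.

\section{Problem Setup}

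We use the model of \cite{ay} with texts of a fixed length $l$. The alphabet $\A$ is finite, and $T^n=(T_1,\dots,T_n)$ consists of i.i.d.\ texts with law $p_T$ on $\A^l$. The length of a string is $\len(\cdot)$, and $\len(s^n)=\sum_i\len(s_i)$. We write $s\preceq t$ if $s$ can be obtained from $t$ by deleting letters. Logarithms are in base $|\A|$, except for $\ln$. A random variable is $O_P(b_l)$ if its ratio to $b_l$ is bounded in probability, and ``with high probability'' means with probability tending to $1$ as $l\to\infty$.

\begin{definition}
A summarizer $p_{S^n|T^n}$ is a \emph{lossless pruner} if, with probability $1$, $S_i\preceq T_i$ for every $i$ and $T^n$ is a function of $S^n$. Its \emph{rate} is $\E[\len(S^n)]/(nl)$. It is \emph{one-shot} if $n=1$.
\end{definition}

A one-shot lossless pruner attains zero distortion under $d(t,s)=\mathbf 1\{\hat t(s)\neq t\}$, where $\hat t$ is its reconstruction map. For every such distortion function, $R_S(0)=H(T)/l$. A summarizer that may write arbitrary strings comes within $1/l$ of this value with a Huffman code.

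\begin{definition}
A \emph{Markov source} is a stationary Markov process $X_1,X_2,\dots$ of some order $k\ge1$ with entropy rate $\bar H>0$, whose chain of length-$k$ contexts is irreducible on the contexts of positive probability. Let $\mu(w)$ be the probability that the process begins with $w$, and let $\mu(w|u)=\mu(uw)/\mu(u)$. The text is $T=X^l=X_1\cdots X_l$.
\end{definition}

The following two sources will serve as a running example.

\begin{example}\label{ex}
In the first source, every $\mathtt 1$ is followed by $\mathtt 0$, and every $\mathtt 0$ is followed by a fair bit. Deleting the letter after each $\mathtt 1$ is lossless; this is the inverse of bit stuffing \cite{bw}. The rate tends to $2/3$, which is the entropy rate.

In the second source, each bit repeats its predecessor with probability $0.9$. Its entropy rate is about $0.47$, so it is more redundant than the first. Nevertheless, we will see that almost none of its letters can be removed.
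\end{example}

\section{Fundamental Limits of Lossless Pruning}

In this section, we show that the requirement of invertibility can be replaced by a single entropy constraint.

\begin{definition}
The \emph{lossless pruning rate} of $p_T$ is
\begin{equation}\label{eq:rp}
\begin{aligned}
R_P=\min_{p_{S|T}}\quad&\tfrac1l\,\E[\len(S)]\\
\textrm{s.t.}\quad&\Pr(S\preceq T)=1,\quad H(S)\ge H(T).
\end{aligned}
\end{equation}
The \emph{saving} is $\Delta=l(1-R_P)$. We write $R_P(l)$ and $\Delta(l)$ when the length varies.
\end{definition}

The feasible set is compact and convex, and it contains the identity. A feasible kernel may well lose information. The next lemma converts it into a map that does not.

\begin{lemma}\label{lem:match}
Let $U,W$ be jointly distributed on finite sets, and let $\mathcal G$ be a set of pairs. There is a set $\mathcal M$ and an injection $f$ on $\mathcal M$ with $(u,f(u))\in\mathcal G$ for all $u\in\mathcal M$, such that
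\begin{equation}\label{eq:match}
\Pr(U\in\mathcal M)\ge\Pr\big((U,W)\in\mathcal G,\ p_W(W)\le p_U(U)\big).
\end{equation}
\end{lemma}
\begin{IEEEproof}
Put $x(u,w)=p(w|u)$ if $(u,w)\in\mathcal G$ and $0<p_W(w)\le p_U(u)$, and $x(u,w)=0$ otherwise. Then $x(u,w)$ is at most both $p(w|u)$ and $p(u|w)$, so all row and column sums are at most $1$. Every nonnegative matrix with this property is a convex combination of incidence matrices of matchings \cite[Ch.~18]{schrijver}. The right side of \eqref{eq:match} is the linear function $\sum_{u,w}p_U(u)x(u,w)$, so one of these matchings attains at least that value.
\end{IEEEproof}

\begin{remark}\label{rem:id}
Suppose that $\mathcal G$ pairs each input only with strictly shorter prunings. Returning the inputs outside $\mathcal M$ unchanged then causes no collision, so $f$ extends to a lossless pruner.
\end{remark}

\begin{theorem}\label{thm:coding}
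The infimum of the rates of lossless pruners, over all $n$, is $R_P$.
\end{theorem}
\begin{IEEEproof}
Given a lossless pruner, let $Q$ be an independent uniform index in $\{1,\dots,n\}$. Then
\[
nH(S_Q)\ge\sum_iH(S_i)\ge H(S^n)\ge H(T^n)=nH(T).
\]
Hence $(T_Q,S_Q)$ is feasible in \eqref{eq:rp}, and the rate is at least $R_P$.

For achievability, assume $R_P<1$ and take $\epsilon>0$ with $R_P+2\epsilon<1$. An optimal kernel has $p_S\ne p_T$. Mix it with the identity, giving the identity weight $\epsilon$. Strict concavity of entropy yields $H(S)>H(T)$, while $\E[\len(S)]\le l(R_P+\epsilon)$. Apply Lemma~\ref{lem:match} to $n$ independent copies of $(T,S)$, where $\mathcal G$ requires $s_i\preceq t_i$ for all $i$ and $\len(s^n)\le nl(R_P+2\epsilon)$. By the law of large numbers, the right side of \eqref{eq:match} tends to $1$ as $n\to\infty$. Remark~\ref{rem:id} gives lossless pruners of rate at most $R_P+2\epsilon+o(1)$.
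\end{IEEEproof}

\begin{remark}
Since $H(S)\le\E[\len(S)]+\log(l+1)$, we have $R_P\ge R_S(0)-\log(l+1)/l$. A correction to $R_S(0)$ is needed because the length of a summary carries information, as it does for one-to-one codes \cite{ao,sv}. The same effect produces the logarithm in the critical case below.
\end{remark}

\section{Pruning Markov Sources}

In this section, we find the order of the saving for every Markov source. It depends on one number, which can be read off from the transition probabilities.

\begin{definition}
The \emph{deletion ratio} of a Markov source of order $k$ is
\begin{equation}\label{eq:kappa}
\kappa=\max\frac{\mu(uav)}{\mu(uv)}\in(0,\infty],
\end{equation}
where $u,v\in\A^k$ and $a\in\A$ range over the choices with $\mu(uav)>0$.
\end{definition}

\begin{lemma}\label{lem:kappa}
If $\kappa<\infty$, then $\mu(xay)\le\kappa\,\mu(xy)$ for all strings $x,y$ and all letters $a$.
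\end{lemma}
\begin{IEEEproof}
Assume $\mu(xay)>0$. If $x$ ends in $u\in\A^k$ and $y=vy'$ with $v\in\A^k$, then $\mu(xay)=\mu(x)\mu(av|u)\mu(y'|v)$ and $\mu(xy)=\mu(x)\mu(v|u)\mu(y'|v)$, which gives the claim. In general, extend $x$ to the left and $y$ to the right by $k$ letters each, and sum over the extensions using stationarity.
\end{IEEEproof}

Thus $\kappa>1$ holds exactly when some deletion makes some string less probable. Our main theorem shows that this is the condition for a linear saving.

\begin{theorem}\label{thm:tri}
For every Markov source, as $l\to\infty$,
\begin{equation}
\Delta(l)=\begin{cases}
\Theta(1),&\text{if }\kappa<1,\\
\Theta(\sqrt{l\log l}),&\text{if }\kappa=1,\\
\Theta(l),&\text{if }\kappa>1.
\end{cases}
\end{equation}
If $\kappa<1$, then for every $l$,
\begin{equation}\label{eq:sub}
\Delta\ln(1/\kappa)\le1+\ln(1+\Delta).
\end{equation}
For all $u,v\in\A^k$ and $a\in\A$,
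\begin{equation}\label{eq:super}
\liminf_{l\to\infty}\frac{\Delta(l)}{l}\ge\frac{\mu(uav)-\mu(uv)}{k+1}.
\end{equation}
All the lower bounds are achieved by deterministic one-shot pruners.
\end{theorem}
\begin{IEEEproof}[Proof Sketch]
If $\kappa\le1$, every summary is at least as probable under $\mu$ as its text. It can then reach the entropy of the text only with the help of the information in its length, which is $O(\log l)$. If $\kappa\ge1$, we mark places where $u$ is followed by $av$ or by $v$. The places of the second kind form a subset of the marked places, and deleting letters $a$ enlarges this subset. We enlarge it injectively, as far as the binomial coefficients permit. The full proof is in Appendix~\ref{app:tri}.
\end{IEEEproof}

\begin{remark}
A memoryless source has $\kappa=\max_a\mu(a)<1$. For a first-order source, let $\rho(a,b)=-\log\mu(b|a)$. Then $\kappa>1$ if and only if
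\[
\rho(a,c)>\rho(a,b)+\rho(b,c)\quad\text{for some letters }a,b,c.
\]
In particular, low surprisal of a letter does not by itself make the letter removable.
\end{remark}

\emph{Example~\ref{ex} (continued):}
The first source has $\mu(\mathtt{101})>0=\mu(\mathtt{11})$, so $\kappa=\infty$. The second has $\kappa=0.9$, and \eqref{eq:sub} gives $\Delta<47$. No lossless pruner removes $47$ letters per text on average from this source, however long the texts are.

\section{Computing $R_P$ for Binary Sources}

In this section, the source is binary and of first order. A step from one letter to the next is a \emph{repeat} if the letters agree and a \emph{flip} otherwise. Let $\alpha_c=\mu(c|c)$, and let $\bar\alpha=\mu(\mathtt{00})+\mu(\mathtt{11})$ be the frequency of repeats. From \eqref{eq:kappa},
\[
\kappa=\max\Big\{\alpha_0,\ \alpha_1,\ \frac{(1-\alpha_0)(1-\alpha_1)}{\min(\alpha_0,\alpha_1)}\Big\}.
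\]
If $\kappa>1$, then $\alpha_0\alpha_1<(1-\alpha_0)(1-\alpha_1)$, that is, $\alpha_0+\alpha_1<1$. For the symmetric source $\alpha_0=\alpha_1=\alpha$, the threshold $\kappa=1$ lies at $\alpha=\varphi^{-2}\approx0.382$, where $\varphi=(1+\sqrt5)/2$.

\begin{definition}
The \emph{weight} $V(w)$ of a binary string is its length plus its number of repeats.
\end{definition}

A deletion creates at most one repeat, so
\begin{equation}\label{eq:mono}
s\preceq t\quad\Longrightarrow\quad V(s)\le V(t).
\end{equation}
\emph{Splitting} a repeat means replacing $\mathtt{00}$ by $\mathtt{010}$ or $\mathtt{11}$ by $\mathtt{101}$. This preserves the weight. The resulting order is that of the independent sets of a path, whose antichains are studied in \cite{fr}. The key step is that splitting alone can turn one Markov law exactly into another. Put
\[
\sigma=\max\{\alpha_0(1-\alpha_1),\ \alpha_1(1-\alpha_0)\}.
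\]

\begin{lemma}\label{lem:couple}
Let $\alpha_0+\alpha_1<1$, $0<\theta\le1/2$ and $\sigma\le\theta(1-\theta)$. Let $Y_1$ have the law of $X_1$, and let the steps of $Y_1,Y_2,\dots$ be repeats independently with probability $\theta$. Then a random set of repeats of $Y$ can be split so that the resulting sequence has law $\mu$.
\end{lemma}
\begin{IEEEproof}
We first note that $\alpha_0,\alpha_1\le\theta$. Say $\alpha_0\ge\alpha_1$. Then $\alpha_0^2\le\alpha_0(1-\alpha_1)\le1/4$, so $\alpha_0\le1/2$. Also $\alpha_0(1-\alpha_0)\le\sigma\le\theta(1-\theta)$, so $\alpha_0\le\theta$.

A flip adds $1$ to the weight and a repeat adds $2$. Fix a letter $c$, and let $\nu(j)$ be the probability that the source, started at $c$, makes exactly $j-2$ flips before its first repeat. The corresponding law for $Y$ is $\omega(j)=\theta(1-\theta)^{j-2}$. Both are probability distributions on $j\ge2$. Using their generating functions, define $m_j$ by
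\begin{equation}\label{eq:m}
\sum_{j\ge0}m_jz^j=\frac{1-\hat\nu(z)}{1-\hat\omega(z)}.
\end{equation}

We claim that $m_j\ge0$. Let $b_2,b_3,\dots$ be the alternating sequence $\alpha_c,\alpha_{1-c},\alpha_c,\dots$. The tails $\tau_j=\sum_{i>j}\nu(i)$ satisfy $\tau_0=\tau_1=1$ and $\tau_j=\tau_{j-1}(1-b_j)$ for $j\ge2$. Moreover,
\[
\frac{1-\hat\nu(z)}{1-z}=\sum_j\tau_jz^j,\qquad
\frac{1-\hat\omega(z)}{1-z}=\frac{1+\theta z}{1-(1-\theta)z}.
\]
Comparing coefficients gives $m_0=1$, $m_1=0$, and
\[
m_j+\theta m_{j-1}=\tau_{j-1}(\theta-b_j),\qquad j\ge2.
\]
Hence $m_2=\theta-\alpha_c\ge0$. For $j\ge3$, using the recursion twice gives
\begin{equation}\label{eq:rec}
m_j=\theta^2m_{j-2}+\tau_{j-2}\big[\theta(1-\theta)-b_j(1-b_{j-1})\big].
\end{equation}
The bracket is nonnegative by assumption, and the claim follows.

Now read $Y$ in rounds, taking $c$ to be the current letter at the start of each round. When a repeat brings the weight gained in the round to $j$, keep it and end the round with probability $\nu(j)/(m_j+\nu(j))$. Otherwise, split it and continue. By \eqref{eq:m},
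\[
\sum_{i<j}m_i\,\omega(j-i)=m_j+\nu(j),\qquad j\ge1.
\]
Induction on $j$ shows that the round meets a repeat at weight $j$ with this probability, so the rule is never invoked with a zero denominator. It splits a repeat there with probability $m_j$, and it ends there with probability $\nu(j)$. In the latter case, its output is $j-2$ flips followed by one repeat. This is the law of the source up to its next repeat. The steps of $Y$ after the round are independent of the past, so the whole output has law $\mu$.
\end{IEEEproof}

Let $h$ be the binary entropy function and $g(x)=h(x)/(1+x)$. Since
\[
g'(x)=\frac{1}{(1+x)^2}\log\frac{(1-x)^2}{x},
\]
$g$ is strictly increasing up to $\varphi^{-2}$ and strictly decreasing afterwards. By concavity, $\bar H\le h(\bar\alpha)$, with equality only for symmetric sources. Therefore $\bar H/(1+\bar\alpha)<g(\varphi^{-2})$ whenever $\kappa>1$, and in that case
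\begin{equation}\label{eq:beta}
\beta=\max\Big\{x\le\tfrac12:\ g(x)\ge\frac{\bar H}{1+\bar\alpha}\Big\}
\end{equation}
lies in $(\varphi^{-2},1/2]$.

\begin{theorem}\label{thm:bin}
If $\kappa>1$ and $\sigma<\beta(1-\beta)$, then
\begin{equation}\label{eq:general}
\lim_{l\to\infty}R_P(l)=\bar H/h(\beta),
\end{equation}
and one-shot pruners achieve this limit. For the symmetric source with repeat probability $\alpha\in(0,1)$,
\begin{equation}\label{eq:sym}
\lim_{l\to\infty}R_P(l)=\begin{cases}
h(\alpha),&\text{if }\alpha\le\alpha^\circ,\\[2pt]
\dfrac{1+\alpha}{1+\beta},&\text{if }\alpha^\circ<\alpha<\varphi^{-2},\\[6pt]
1,&\text{if }\alpha\ge\varphi^{-2}.
\end{cases}
\end{equation}
Here $\alpha^\circ\approx0.277$ is the smaller solution of $g(x)=2/3$, and in the middle case $\beta$ is the larger solution of $g(x)=g(\alpha)$.
\end{theorem}
\begin{IEEEproof}
The proof is given in Appendix~\ref{app:bin}.
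\end{IEEEproof}

For instance, $\alpha=1/3$ gives $\beta\approx0.433$ and a limiting rate of about $0.930$, while the entropy rate is about $0.918$. At the threshold itself, we can identify the constant in Theorem~\ref{thm:tri}.

\begin{theorem}\label{thm:crit}
For the symmetric source with $\alpha=\varphi^{-2}$,
\begin{equation}
\Delta(l)=(1+o(1))\sqrt{\frac{l\ln l}{5\varphi}},
\end{equation}
and one-shot pruners achieve these asymptotics.
\end{theorem}
\begin{IEEEproof}
The proof is given in Appendix~\ref{app:crit}.
\end{IEEEproof}

\section{Conclusion}
We have shown that a positive fraction of a Markov text can be deleted losslessly exactly when some deletion lowers the probability of some text, and we have found the order of the saving in all cases. A closed form for the limiting rate remains open for sources with $\kappa>1$ that are not covered by Theorem~\ref{thm:bin}.

\appendices

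\section{Proof of Theorem~\ref{thm:tri}}\label{app:tri}
Throughout the appendices, entropies and divergences are in nats. In each upper bound on $\Delta$, the pair $(T,S)$ attains the minimum in \eqref{eq:rp} and $J=l-\len(S)$, so that $\E[J]=\Delta$. The geometric law maximizes entropy on the nonnegative integers at a given mean, which gives
\begin{equation}\label{eq:HJ}
H(J)\le1+\ln(1+\Delta).
\end{equation}

\subsection{Upper Bounds}
For $\kappa>1$, the bound $\Delta\le l$ suffices. Let $\kappa\le1$ and write $\imath(w)=-\ln\mu(w)$. By Lemma~\ref{lem:kappa}, $\mu(T)\le\kappa^J\mu(S)$. Hence
\[
\Gamma:=H(T)-\E[\imath(S)]\ge\Delta\ln(1/\kappa)\ge0.
\]
Let $\mu_r$ be the law of $X^r$, and put
\[
\mathcal D=\sum_r\Pr(\len(S)=r)\,\KL(p_{S|\len(S)=r}\,\|\,\mu_r)\ge0.
\]
Then $H(S)=H(J)+\E[\imath(S)]-\mathcal D$, so the constraint $H(S)\ge H(T)$ becomes
\begin{equation}\label{eq:budget}
\Gamma+\mathcal D\le H(J).
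\end{equation}
Together with \eqref{eq:HJ}, this proves \eqref{eq:sub}. In particular, $\Delta=O(1)$ if $\kappa<1$.

Now let $\kappa=1$. By \eqref{eq:budget}, both $\Gamma$ and $\mathcal D$ are at most $\ln(l+1)$. Define $Z(w)=\imath(w)-\bar H\len(w)$. Since $H(T)\ge\bar Hl$,
\begin{equation}\label{eq:Z}
\E[Z(S)]\ge\bar H\Delta-\ln(l+1).
\end{equation}
Let $U_j$ be the context ending at position $j$. The chain of contexts is finite and irreducible, so the Poisson equation
\[
\psi(u)-\E[\psi(U_j)|U_{j-1}=u]=H(X_j|U_{j-1}=u)-\bar H
\]
has a solution $\psi$. The variables
\[
-\ln\mu(X_j|U_{j-1})-\bar H+\psi(U_j)-\psi(U_{j-1}),\quad j>k,
\]
are bounded martingale differences, and their sum up to $r$ differs from $Z(X^r)$ by a bounded amount. Hoeffding's lemma gives a constant $C$, depending only on the source, with
\[
\ln\E[e^{\gamma Z(X^r)}]\le C(\gamma+\gamma^2r)\quad\text{for all }\gamma>0,\ r\ge0.
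\]
Apply the inequality $\E_P[F]\le\KL(P\|Q)+\ln\E_Q[e^F]$ with $F=\gamma Z$, conditionally on each value of $\len(S)$. This yields
\[
\E[Z(S)]\le\frac{\ln(l+1)}{\gamma}+C+C\gamma l.
\]
Taking $\gamma=\sqrt{\ln(l+1)/l}$ and using \eqref{eq:Z}, we obtain $\Delta=O(\sqrt{l\ln l})$.

\subsection{A Parsing Preserved by Deletion}
Suppose that $\mu(uav)\ge\mu(uv)$ and $\mu(uav)>0$. Then $v$ is not a prefix of $av$. Otherwise we would have $v=a^k$ and $\mu(a|a^k)=1$, and irreducibility would force $\bar H=0$.

Parse a string from left to right, with its first $k$ letters as the first phrase. At each phrase boundary, proceed as follows.
\begin{enumerate}
\item If the last $k$ letters are not $u$, the next phrase is one letter.
\item If they are $u$, the next phrase is called a \emph{trial}. It is $v$ if the string continues with $v$, and it is the next $k+1$ letters otherwise.
\end{enumerate}
Letters at the end that do not complete a phrase form the tail. A trial equal to $av$ is a \emph{long site}, and one equal to $v$ is a \emph{short site}. The \emph{skeleton} is the list of phrases and the tail, with each site replaced by a wildcard.

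Both kinds of site end in the context $v$, and each parsing decision uses only the preceding context and the letters of the phrase it produces. Changing the kind of a site therefore preserves the skeleton. The strings with a given skeleton of $N$ sites correspond bijectively to the subsets of $\{1,\dots,N\}$, through their sets of short sites. Those of length $l$ correspond to all subsets of one size $i$. Passing to a superset of size $j$ deletes $j-i$ letters.

Suppose that an integer $j_0$ satisfies
\begin{equation}\label{eq:layers}
j_0\ge i\quad\text{and}\quad\sum_{j\ge j_0}\binom Nj\ge\binom Ni.
\end{equation}
Let $W$ be uniform among the subsets of size at least $j_0$, and let $U$ be a uniform $i$-element subset of $W$. By symmetry, $U$ is uniform among all $i$-element subsets, so $p_W(W)\le p_U(U)$ always. Lemma~\ref{lem:match} then maps all $i$-element subsets injectively to supersets of size at least $j_0$.

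For each skeleton, we use this map if the value of $j_0$ chosen below satisfies \eqref{eq:layers}, and the identity otherwise. Since skeletons are preserved, the result is a deterministic one-shot lossless pruner.

\subsection{Lower Bounds}
Let $M\le l$ be the number of trials completed in $X^l$. Each trial accounts for at most $k+1$ occurrences of $u$, namely those ending at its left boundary or strictly inside it. At most $k+1$ further occurrences end in or just before the tail. By the ergodic theorem, almost surely
\begin{equation}\label{eq:M}
\liminf_{l\to\infty}M/l\ge\mu(u)/(k+1).
\end{equation}
Phrase boundaries are stopping times, so the successive trials of the infinite sequence are i.i.d. Kolmogorov's maximal inequality over the first $l$ trials gives
\begin{align*}
i&=\mu(v|u)M+O_P(\sqrt l),\\
N-i&=\mu(av|u)M+O_P(\sqrt l).
\end{align*}

If $\mu(uav)>\mu(uv)$, choose $j_0=N-i$. With high probability, \eqref{eq:layers} holds, and the number of deleted letters is at least
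\[
N-2i=\big(\mu(av|u)-\mu(v|u)\big)M+O_P(\sqrt l).
\]
With \eqref{eq:M}, this proves \eqref{eq:super}, which is trivial for all other $u,a,v$. The case $\kappa>1$ follows.

If $\kappa=1$, take $u,a,v$ attaining \eqref{eq:kappa}. Then $i=N/2+O_P(\sqrt l)$, and with high probability $N$ is at least a positive constant times $l$. Choose $j_0=\lceil N/2+\frac14\sqrt{N\ln N}\rceil$. Stirling's formula gives
\[
\binom Nj=N^{-1/8+o(1)}\binom N{\lfloor N/2\rfloor}
\]
uniformly for $j_0\le j\le j_0+\sqrt N$. Summing over this range shows that \eqref{eq:layers} holds with high probability. Also with high probability, $j_0-i=\Omega(\sqrt{l\ln l})$, as required.

Finally, for any source and each $x\in\A^{l-1}$, shorten one most probable one-letter extension of $x$ to $x$, and leave all other texts unchanged. This is lossless and gives $\Delta\ge1/|\A|$, which completes the case $\kappa<1$. \hfill\IEEEQED

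\section{Proof of Theorem~\ref{thm:bin}}\label{app:bin}

\subsection{Converse}
For $\varphi^{-2}<\theta\le1/2$, let
\[
A=\ln\frac{1-\theta}{\theta}\ge0,\qquad B=\ln\frac{\theta}{(1-\theta)^2}>0.
\]
The stationary symmetric source with repeat probability $\theta$ gives each string $w$ probability at least $\frac12e^{-AV(w)-B\len(w)}$. Entropy is at most cross-entropy, so
\[
H(S|J)\le\ln2+A\,\E[V(S)]+B(l-\Delta).
\]
By \eqref{eq:mono}, $\E[V(S)]\le(1+\bar\alpha)l$. Using $H(S)\ge\bar Hl$ and \eqref{eq:HJ}, we obtain
\begin{equation}\label{eq:dual}
B\Delta\le l\big[A(1+\bar\alpha)+B-\bar H\big]+2+\ln(1+\Delta).
\end{equation}

Take $\theta=\beta$ and $R^*=\bar H/h(\beta)$. If $\beta=1/2$, then $A=0$. Otherwise, equality holds in \eqref{eq:beta}, which means $R^*(1+\beta)=1+\bar\alpha$. Since $h(\beta)=A(1+\beta)+B$, in both cases $\bar H=A(1+\bar\alpha)+BR^*$. The bracket in \eqref{eq:dual} is thus $B(1-R^*)$, and $R_P(l)\ge R^*-O(\ln l/l)$.

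\subsection{Achievability}
Take $\theta\in(\varphi^{-2},\beta)$ close enough to $\beta$ that $\sigma\le\theta(1-\theta)$. Since $g(\theta)>\bar H/(1+\bar\alpha)$, we can choose $R$ with
\begin{equation}\label{eq:R}
\frac{\bar H}{h(\theta)}<R<\frac{1+\bar\alpha}{1+\theta}.
\end{equation}
We show that $\limsup_lR_P(l)\le R$, and may assume $R<1$.

Construct $X$ from $Y$ by Lemma~\ref{lem:couple}, and let $\pi(r)$ be the position of the letter $Y_r$ in $X$. Splitting preserves weight, so
\begin{equation}\label{eq:cons}
V(X^{\pi(r)})=V(Y^r).
\end{equation}
The ergodic theorem gives $\pi(r)/r\to(1+\theta)/(1+\bar\alpha)$ almost surely. Let $W=Y^{\lfloor Rl\rfloor}$. The second inequality in \eqref{eq:R} implies $W\preceq T$ with high probability. Also, $-\frac1l\ln p_W(W)\to Rh(\theta)$ and $-\frac1l\ln\mu(T)\to\bar H$ in probability. The first inequality in \eqref{eq:R} therefore implies $p_W(W)\le\mu(T)$ with high probability.

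Lemma~\ref{lem:match} and Remark~\ref{rem:id} give a one-shot lossless pruner of rate at most $R+o(1)$. Letting $R\downarrow\bar H/h(\theta)$ and then $\theta\uparrow\beta$ proves \eqref{eq:general}.

For a symmetric source with $\alpha<\varphi^{-2}$, we have $\alpha<\beta\le1/2$, so $\sigma=\alpha(1-\alpha)<\beta(1-\beta)$ and \eqref{eq:general} applies. Here $\beta=1/2$ exactly when $g(\alpha)\le g(1/2)$, that is, when $\alpha\le\alpha^\circ$. This gives the first two cases of \eqref{eq:sym}. The third follows from Theorem~\ref{thm:tri}. \hfill\IEEEQED

\section{Proof of Theorem~\ref{thm:crit}}\label{app:crit}
Let $\alpha=\varphi^{-2}$, so that $1-\alpha=\varphi^{-1}$. Put $q=\alpha(1-\alpha)$ and $\delta_l=\sqrt{q\ln l/l}$. Since $q=\varphi^{-3}$ and $(1+\alpha)^2=5\varphi^{-2}$, the claim is that $\Delta\sim l\delta_l/(1+\alpha)$. For $\theta=\alpha+\delta$ with $\delta\to0$, the binary divergences $\KL(\alpha\|\theta)$ and $\KL(\theta\|\alpha)$ are both asymptotic to $\delta^2/(2q)$.

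\subsection{Converse}
Use \eqref{eq:dual} with $\theta=\alpha+\delta_l$. The bracket equals $\KL(\alpha\|\theta)$, so the first term on the right is $(\frac12+o(1))\ln l$. By Theorem~\ref{thm:tri}, $\ln(1+\Delta)\le(\frac12+o(1))\ln l$. Since $B\sim\delta_l(1+\alpha)/q$,
\[
\Delta\le(1+o(1))\frac{q\ln l}{(1+\alpha)\delta_l}=(1+o(1))\frac{l\delta_l}{1+\alpha}.
\]

\subsection{Achievability}
Fix $\eta\in(0,1)$, and let $\delta=\eta\delta_l$, $\theta=\alpha+\delta$ and $K_0=\lfloor\eta\delta l/(1+\alpha)\rfloor$. Draw $K$ uniformly from $\{K_0+1,\dots,K_0+\lceil\sqrt l\rceil\}$.

Run the construction of Lemma~\ref{lem:couple}, independently of $K$, until the end of the round containing the $K$th split. At that moment, which we call the \emph{switch}, begin to append the same letters to $X$ and $Y$, with repeat probability $\alpha$. Given the past, each round of $X$ has the correct law both before and after the switch. Hence $X$ has law $\mu$. Let $W=Y^{l-K}$.

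First, with high probability exactly $K$ splits occur. We have $m_1=0$ and $m_2=\delta$, and \eqref{eq:rec} gives
\[
m_j\le\tfrac14m_{j-2}+\delta(1-\alpha)^{j-3},\qquad j\ge3.
\]
Since $\frac14<(1-\alpha)^2$, induction gives $m_j\le C\delta(1-\alpha)^j$ for all $j\ge1$, with an absolute constant $C$. As $\nu(j)=\alpha(1-\alpha)^{j-2}$, every repeat is split with conditional probability $O(\delta)$. The repeat following the $K$th split therefore ends its round with probability $1-O(\delta)$.

Next, with high probability the switch occurs within $X^l$. Consider the construction without the switch, in which $\pi(r)\le2r$. For $r=\lfloor\sqrt\eta\,l\rfloor$, equation \eqref{eq:cons} and Kolmogorov's inequality give
\[
\pi(r)-r=\frac{\delta r}{1+\alpha}+O_P(\sqrt l).
\]
Because $(\sqrt\eta-\eta)\delta l/\sqrt l\to\infty$, with high probability $\pi(r)-r>K$ and $\pi(r)\le l$. On the event of the previous paragraph, the switch precedes the $(K+1)$th split of this construction, so it occurs within $X^l$.

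On these events, $T$ is obtained from $W$ by $K$ splits. Every nonempty string satisfies $\mu(w)=\frac12\varphi^{1-V(w)}$. Hence, with high probability,
\begin{equation}\label{eq:equal}
W\preceq T\quad\text{and}\quad\mu(W)=\mu(T).
\end{equation}

It remains to bound $p_W(W)$. Implement the splitting decisions with independent uniform variables, one for each step of $Y$. Given $K$, compare the joint law of $W$ and these variables with the product law in which $W$ has law $\mu_{l-K}$. The likelihood ratio $\Lambda$ has one factor for each step of $W$ up to the switch, equal to $\theta/\alpha$ for a repeat and $(1-\theta)/(1-\alpha)$ for a flip. Thus $\ln\Lambda$ is a stopped sum of at most $l$ i.i.d.\ terms with mean $\KL(\theta\|\alpha)$ and variance $O(\delta^2)$. By Kolmogorov's inequality,
\[
\ln\Lambda\le\big(\tfrac{\eta^2}{2}+o(1)\big)\ln l+O_P(\sqrt{\ln l}).
\]
A change of measure gives
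\[
\E\Big[\frac{p_{W|K}(W|K)}{\Lambda\,\mu(W)}\Big]=1,
\]
so this ratio is $O_P(1)$. Since the length of $W$ determines $K$, we have $p_W(W)\le l^{-1/2}p_{W|K}(W|K)$. Therefore
\[
\ln\frac{p_W(W)}{\mu(W)}\le-\Big(\frac{1-\eta^2}{2}-o(1)\Big)\ln l+O_P(\sqrt{\ln l}).
\]
With \eqref{eq:equal}, this shows that $p_W(W)\le\mu(T)$ with high probability.

Apply Lemma~\ref{lem:match} to $(T,W)$, where $\mathcal G$ requires $w\preceq t$ and $\len(w)<l-K_0$. By Remark~\ref{rem:id}, there is a one-shot lossless pruner that removes on average at least
\[
(1-o(1))K_0=(\eta^2-o(1))\frac{l\delta_l}{1+\alpha}
\]
letters. Letting $\eta\uparrow1$ completes the proof. \hfill\IEEEQED

\end{document}
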